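# Ordering the observations in Cholesky-based non-parametric regression for clustered data: a sharp efficiency bound and a near-optimal rule

Claude

*Autonomous unpublished manuscript*

**Summary.** The asymptotic variance of the Cholesky-based local linear estimator of Yao and Li depends on the order of the $J$ observations in a cluster. For fixed $J$ and a design density bounded above and below, we show that this variance is the local minimax bound for the kernel-smoothed regression function when covariates may react to earlier responses. We then study the best order. For equal marginal design densities, we find its exact worst-case efficiency relative to Wang's estimator, over all $J$ and all covariance matrices with condition number at most $\kappa$. This efficiency is asymptotic to $\sqrt{2/\kappa}$, against $\mathrm e\log(\kappa)/\kappa$ for an order fixed in advance and $4/\kappa$ for working independence. An explicit random order has efficiency at least $\sqrt{2\kappa-1}/\kappa$ for all marginal densities simultaneously. For every covariance matrix, a greedy order has at most four times the variance of the best order. In contrast, an order with decreasing innovation variances can lose a factor that is exponential in $J$, and coming arbitrarily close to the optimum is NP-hard.

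*Keywords*: Cholesky decomposition; Clustered data; Determinantal measure; Kantorovich inequality; Pivoting; Sequential exogeneity

## 1. Introduction

How much can a kernel smoother gain from correlation within clusters? Consider $n$ independent clusters of $J$ units, with

$$y_{ij}=m(x_{ij})+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,J. \tag{1}$$

Let $\Sigma=(\sigma_{jk})$ be the error covariance matrix, write $\Sigma^{-1}=(\sigma^{jk})$, and let $f_j$ be the density of $x_{ij}$. With kernel $K$ and bandwidth $h$, the main estimators of $m(x_0)$ have asymptotic variance $\nu_0/(nh\mathcal I)$, where $\nu_0=\int K^2$. We call $\mathcal I$ the information. For working independence (Lin and Carroll, 2000), the Cholesky estimator (Yao and Li, 2013) and the marginal kernel estimator (Wang, 2003), it equals respectively

$$\sum_j\frac{f_j(x_0)}{\sigma_{jj}}\ \le\ \sum_j\frac{f_j(x_0)}{d_j^2}\ \le\ \sum_j f_j(x_0)\sigma^{jj}=\mathcal I_{\rm W}. \tag{2}$$

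The innovation variances $d_j^2$ depend on how the units are listed. Yao and Li (2013) posed the problem of maximizing the middle term over the $J!$ lists. On empirical grounds they suggested making the innovation variances decrease. They left open how to find a good order and how close to $\mathcal I_{\rm W}$ it can come.

These questions concern more than one estimator. Wang's variance requires each error to have mean 0 given all covariates in its cluster. This fails under *feedback*, when a covariate reacts to earlier responses (Pepe and Anderson, 1994). We show that, in a model allowing feedback, the middle term of (2) is the efficiency bound for the smoothed value of $m$. When an investigator can choose the sequence in which family members, sites or tasks are measured, the ordering problem is therefore an optimal design problem.

Our main result determines what the best order can guarantee. Suppose that the $f_j(x_0)$ are equal and that $\Sigma$ has condition number at most $\kappa$. Classical inequalities give worst-case efficiencies of order $1/\kappa$ for working independence and $\log(\kappa)/\kappa$ for a prescribed order. We obtain the exact constant for the best order, which is of order $1/\sqrt\kappa$. It follows from a lower bound for each spectrum, sharp as $J\to\infty$. For an arbitrary $\Sigma$ and arbitrary densities, we also determine the optimal information within a factor 4 and attain it within that factor by a greedy rule.

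Filtering against later errors to accommodate feedback is due to Hayashi and Sims (1983) and Keane and Runkle (1992). Efficiency bounds for finite dimensional parameters under sequential restrictions were given by Chamberlain (1992) and Ai and Chen (2012); see Bonhomme *et al.* (2025) for non-linear panels. Theorem 1 is a kernel counterpart of these results.

Rajaratnam and Salzman (2013) selected Cholesky orders for covariance estimation, and Luce and Ng (2014) proved hardness for a criterion based on sparsity. The two algorithms that we use are known: diagonal pivoting (Businger and Golub, 1965) and random pivoting (Chen *et al.*, 2025). The closest analyses compare greedy residuals with Kolmogorov widths (Binev *et al.*, 2011; DeVore *et al.*, 2013), or approximate the largest principal minor of one given size (Çivril and Magdon-Ismail, 2009; Nikolov, 2015). To our knowledge, the comparison with the best order and the efficiency constants below are new.

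Section 2 states the results, Section 3 gives examples and Section 4 lists open questions. Conditions and proofs are collected in Appendix A.

## 2. Ordered estimation procedures

An *order* is a list $\alpha=(\alpha_1,\ldots,\alpha_J)$ of the units. Write $k\succ j$ if $k$ comes after $j$. Using the positive definite matrix $\Sigma$, regress each error on the later ones:

$$\varepsilon_{ij}=\sum_{k\succ j}\phi_{jk}\varepsilon_{ik}+e_{ij},\qquad \operatorname{var}(e_{ij})=d_j^2(\alpha).$$

This is the decomposition of Yao and Li (2013) for the reversed list. Put

$$\mathcal I(\alpha)=\sum_j f_j(x_0)/d_j^2(\alpha),\qquad \mathcal I^*=\max_\alpha\mathcal I(\alpha).$$

A *schedule* $Q$ is a distribution from which each cluster's order is drawn independently and recorded. Its information is $\mathcal I(Q)=E_Q\{\mathcal I(\alpha)\}\le\mathcal I^*$, and its *efficiency* is $\mathcal I(Q)/\mathcal I_{\rm W}$.

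To *eliminate* unit $j$ from a positive definite matrix $R$ is to pass to the Schur complement $(R_{kl}-R_{kj}R_{jl}/R_{jj})_{k,l\ne j}$. The number $R_{jj}$ is the *pivot*. Eliminating some units from $\Sigma^{-1}$ leaves the inverse covariance matrix of the others. Define

$$\Omega=F^{1/2}\Sigma^{-1}F^{1/2},\qquad F=\operatorname{diag}\{f_j(x_0)\},$$

where the $f_j(x_0)$ are positive, and write $\Omega_S$ for a principal submatrix. The pivots of $\Omega$ in the order $\alpha$ are then

$$p_k=\frac{\det\Omega_{\{\alpha_1,\ldots,\alpha_k\}}}{\det\Omega_{\{\alpha_1,\ldots,\alpha_{k-1}\}}}=\frac{f_{\alpha_k}(x_0)}{d^2_{\alpha_k}(\alpha)}.$$

Thus $\mathcal I(\alpha)=\sum_kp_k$ and $\mathcal I_{\rm W}=\operatorname{tr}\Omega$.

### 2.1. Efficiency under feedback

Suppose that the units are measured in the order $\alpha$ and that

$$E(\varepsilon_{i\alpha_k}\mid x_{i\alpha_1},\ldots,x_{i\alpha_k})=0,\qquad k=1,\ldots,J. \tag{3}$$

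Later covariates may thus depend on earlier errors.

We use a split sample version of the Yao–Li estimator. Set aside $n_0=\lceil n^{9/10}\rceil$ clusters. For each $k$, use their pairs $(x_{ik},y_{ik})$ to fit a least squares line on each of $\lceil n^{1/4}\rceil$ equal bins, and call the fit $\tilde m_k$. The second-moment matrix $\hat\Sigma$ of their residuals gives $\hat\phi_{jk}$ and $\hat d_j^2$ for each order. For the other clusters, form

$$y^*_{ij}=y_{ij}-\sum_{k\succ j}\hat\phi_{jk}\{y_{ik}-\tilde m_k(x_{ik})\}.$$

Let $\hat m(x_0)$ be the local linear fit to these responses with weights $\hat d_j^{-2}K\{(x_{ij}-x_0)/h\}$.

To compare variances at a common bias, take as target $m_h=\int K(u)m(x_0+hu)\,\mathrm du$. For a fixed $m$ with continuous second derivative, $m_h-m(x_0)$ is the usual local linear bias up to $o(h^2)$. The class $\mathcal P_n(L)$, defined in Appendix A, imposes (3) together with smoothness and moment bounds.

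**Theorem 1.** Fix $J$ and a schedule $Q$, and assume conditions 1–4 in Appendix A. Let $Z\sim N\{0,\nu_0/\mathcal I(Q)\}$.

(a) For each $L$, along every sequence of laws in $\mathcal P_n(L)$, $\sqrt{nh}\,\{\hat m(x_0)-m_h\}\to Z$ in distribution.

(b) For any estimators $T_n$, even ones that use $\Sigma$ and the design density, and any $a>0$,

$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\mathcal P_n(L)}P(\sqrt{nh}\,|T_n-m_h|>a)\ge P(|Z|>a).$$

The smallest attainable variance over all schedules and estimators is therefore $\nu_0/(nh\mathcal I^*)$. The remaining theorems concern only the matrices and do not require conditions 1–4.

### 2.2. Order selection

The *greedy order* $\alpha^{\rm g}$ always eliminates a unit with the largest current diagonal entry, starting from $\Omega$. It takes $O(J^3)$ operations. With eigenvalues $\lambda_k$ listed in decreasing order, define

$$w_l=\max_{S\ne\emptyset}\frac1{|S|}\sum_{k>l}\lambda_k(\Omega_S),\qquad W=\sum_{l=0}^{J-1}w_l.$$

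**Theorem 2.**

(a) For every $J$ and every positive definite $\Omega$,

$$W\le\mathcal I(\alpha^{\rm g})\le\mathcal I^*\le4W.$$

(b) For every schedule $Q$ there is a schedule $Q'$ with $E_{Q'}(d_j^{-2})\ge E_Q(d_j^{-2})/4$ for all $j$. It uses only orders that are greedy for some positive diagonal $F$.

Part (b) gives $\mathcal I(Q')\ge\mathcal I(Q)/4$ at all points $x_0$ together, so it also applies to integrated variances.

When the $f_j(x_0)$ are equal, the recommendation of Yao and Li (2013) is that $p_1\ge\cdots\ge p_J$. The greedy order satisfies it. So does the reversal of the list produced by ordinary pivoted Cholesky decomposition of $\Sigma$, which repeatedly selects the largest residual variance. These two orders can behave very differently.

**Theorem 3.** Suppose that the $f_j(x_0)$ are equal.

(a) Some optimal order has $p_1\ge\cdots\ge p_J$.

(b) For $J\ge2$ and $0<\gamma<4^{J-2}$, there is a $\Sigma$ whose pivoted Cholesky decomposition has no ties and gives an order with $p_1>\cdots>p_J$ and $\mathcal I(\alpha)<\mathcal I^*/\gamma$.

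(c) For every $\kappa>1$ there is a $\delta>0$ for which the following problem is NP-hard: given a rational $\Sigma$ with condition number at most $\kappa$, find an order with $\mathcal I(\alpha)\ge(1-\delta)\mathcal I^*$.

Pivoting should thus be applied to the precision matrix. Unless P = NP, no polynomial time rule can avoid losing some constant factor.

### 2.3. Theoretical comparison

Let $\omega_1\ge\cdots\ge\omega_J>0$ be the eigenvalues of $\Omega$. For $0<\rho<1$, let $r(\rho)$ be the unique positive root of

$$\frac1J\sum_{j=1}^J\frac{\omega_j}{\rho\omega_j+(1-\rho)r}=1. \tag{4}$$

This function runs from the arithmetic mean of the eigenvalues down to their harmonic mean. Equation (4) is known from Newman's (1986) formula for the Lyapunov exponents of rotation invariant random matrices. Here it gives a bound for every deterministic matrix.

**Theorem 4.**

(a) For every positive definite $\Omega$,

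$$\mathcal I^*(\Omega)\ge J\int_0^1r(\rho)\,\mathrm d\rho.$$

(b) There is a universal constant $C$ such that, for every such $\Omega$, some orthogonal $O$ satisfies

$$\mathcal I^*(O\Omega O^{\rm T})\le J\int_0^1r(\rho)\,\mathrm d\rho+C\frac{\omega_1^2}{\omega_J}\sqrt J.$$

(c) For $\kappa>1$, the infimum of $\mathcal I^*/\mathcal I_{\rm W}$ over all $J$ and all $\Omega$ with condition number at most $\kappa$ is

$$\mathcal E(\kappa)=\min_{1\le a\le\kappa}\frac{\Lambda(a)}a,\qquad \Lambda(a)=a+(\kappa+1-a)\log(\kappa+1-a)-\frac{\kappa-a}{\kappa-1}\,\kappa\log\kappa.$$

Moreover, $\mathcal E(\kappa)\sim\sqrt{2/\kappa}$ as $\kappa\to\infty$.

For equal marginal densities, $\Omega$ and $\Sigma$ have the same condition number. For unequal densities, both $\Omega$ and the best order vary with $x_0$, whereas a study needs a single schedule. Define the *random pivoting schedule* by starting from $\Sigma^{-1}$ and, at each step, eliminating a unit chosen with probability proportional to its current diagonal entry.

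**Theorem 5.** If $\Sigma$ has condition number at most $\kappa$, the random pivoting schedule satisfies

$$E(d_j^{-2})\ge\frac{\sqrt{2\kappa-1}}{\kappa}\,\sigma^{jj},\qquad j=1,\ldots,J.$$

Its efficiency is therefore at least $\sqrt{2\kappa-1}/\kappa$ at every $x_0$, whatever the marginal densities.

By theorem 4(c), no rule for choosing schedules can guarantee more than $\mathcal E(\kappa)$, so theorem 5 has the optimal leading constant as $\kappa\to\infty$. The ratios $d_j^{-2}/\sigma^{jj}$ are unchanged by rescaling the units. Theorem 5 can thus also be applied to the correlation matrix.

## 3. Examples

### 3.1. Worst-case efficiencies

Take equal marginal densities. Kantorovich's inequality gives the guarantee $4\kappa/(1+\kappa)^2$ for working independence.

For a prescribed order, the pivots have product $\det\Omega$, so $\mathcal I(\alpha)\ge J(\det\Omega)^{1/J}$. For every spectrum, equality holds for suitable eigenvectors (Jiang *et al.*, 2005). The worst efficiency is therefore the infimum of the ratio of the geometric to the arithmetic mean on $[1,\kappa]$. This is $\ell\mathrm e^{1-\ell}$ with $\ell=\log(\kappa)/(\kappa-1)$ (Specht, 1960).

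**Table 1.** Guaranteed efficiency relative to $\mathcal I_{\rm W}$

| Method | $\kappa=10$ | $\kappa=10^2$ | $\kappa=10^3$ | $\kappa=10^4$ |
|---|---|---|---|---|
| Working independence | 0.331 | 0.039 | 0.0040 | 0.0004 |
| Prescribed order | 0.538 | 0.121 | 0.0187 | 0.0025 |
| Best order | 0.566 | 0.178 | 0.0508 | 0.0150 |

### 3.2. Common correlation

Suppose that all correlations are equal. The $k$th pivot is then $c_kf_{\alpha_k}(x_0)/\sigma_{\alpha_k\alpha_k}$, where $c_1\ge\cdots\ge c_J$ do not depend on the order. By the rearrangement inequality, it is optimal to sort the units by decreasing $f_j(x_0)/\sigma_{jj}$. The order used in example 2 of Yao and Li (2013) therefore maximizes their criterion.

### 3.3. Stationary errors on a cycle

Let $F$ be the identity and let $\Sigma$ be circulant. Subtracting the $l$ leading Fourier components of $\Omega$ leaves a non-negative definite matrix with constant diagonal $J^{-1}\sum_{k>l}\omega_k$. By inequality (8) below, this number bounds $w_l$, and the full set $S$ attains it. Theorem 2 becomes

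$$\frac1J\sum_kk\omega_k\le\mathcal I^*\le\frac4J\sum_kk\omega_k.$$

For instance, let $J\ge4$ be a power of 2. Let $\Sigma$ have diagonal entries $2+J^{-2}$, entries $-1$ between neighbours and zeros elsewhere. Its eigenvalues are $4\sin^2(\pi l/J)+J^{-2}$, so $W=\pi^{-2}J\log J+O(J)$.

In the natural order, the first pivot is $O(J)$ and the others are below 1, so the information is $O(J)$. Now order the units by repeated bisection. After a grid of spacing $g$ has been eliminated, the remaining covariance matrix consists of $J/g$ tridiagonal blocks. The midpoint of each has pivot $(g/4)\{1+O(g^2/J^2)\}$. Summing over $g$ gives information $J\log_2(J)/4+O(J)$.

Reordering thus changes the growth rate of the information. The example also shows that the constant in $\mathcal I^*\le4W$ cannot be reduced below $\pi^2/(4\log2)>3.55$.

## 4. Concluding remarks

Under feedback, the variance of the Cholesky estimator is an efficiency bound. A suitable schedule reduces the worst-case cost of feedback to the order of the square root of the condition number. If feedback can be excluded, Wang's variance remains at least as small as that of every order.

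Several questions remain. We do not know the best approximation factor achievable in polynomial time. The proof of theorem 4(a) shows that a good order exists but gives no efficient algorithm for finding it. We also do not know whether some schedule gives every unit the exact fraction $\mathcal E(\kappa)$. Finally, theorem 1 keeps $J$ fixed, excludes tied covariates, and assumes that neither the design density nor $\Sigma$ changes with the schedule.

## Appendix A: Proofs

The following conditions are used only for theorem 1. All conditional expectations also condition on the cluster's order.

*Condition 1.* The clusters are independent and identically distributed. The vector $\mathbf x_i=(x_{i1},\ldots,x_{iJ})$ is independent of the order and has a fixed density on $[0,1]^J$ that is bounded above and away from 0. Each $f_j$ is continuous at $x_0\in(0,1)$.

*Condition 2.* $K$ is a bounded symmetric density with compact support, and $nh^5$ tends to a finite positive limit.

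*Condition 3.* $m$ is twice differentiable, with $|m|\le L$ and $|m''|\le L$.

*Condition 4.* Restriction (3) holds and $E(\|\varepsilon_i\|^4\mid\mathbf x_i)\le L$. For a fixed positive definite $\Sigma$, $|E(\varepsilon_{ik}\varepsilon_{il}\mid x_{ij})-\sigma_{kl}|\le n^{-1/2}$ whenever $k,l\succeq j$.

For the given design density, $\Sigma$ and $Q$, the class $\mathcal P_n(L)$ consists of all laws that satisfy these conditions.

**Lemma 1.**

(a) Let $a_1\ge\cdots\ge a_J>0$, let $b_1,\ldots,b_J>0$ and let $\Delta\ge0$. If $\sum_{l\le k}\log(a_l/b_l)\le\Delta$ for every $k$, then $\sum_la_l\le\sum_lb_l+a_1\Delta$.

(b) Let $a_1\ge\cdots\ge a_J$ be the sorted pivots of any order. For each $k$ there is a set $S$ of size $k$ with $a_1\cdots a_k\le\det\Omega_S$.

*Proof.* For (a), use $a_l-b_l\le a_l\log(a_l/b_l)$ and sum by parts. For (b), write $\Omega$ as a Gram matrix. Each pivot is the squared distance of a vector from the span of its predecessors. Keep only the $k$ units with the largest pivots. Deleting the others cannot decrease these distances. ∎

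**Lemma 2.** Let $s_1\ge\cdots\ge s_k>0$, and let $T$ be the piecewise linear interpolant of $T(l)=\sum_{j>l}s_j$, $l=0,\ldots,k$. Then

$$\sum_{j=1}^k\log(ks_j)\le\int_0^k\log\{2T(x/2)\}\,\mathrm dx.$$

*Proof.* We use a water-filling level, as in Nikolov (2015). For $0<x<k$, define $v(x)>s_k$ by $\sum_j\min\{s_j/v(x),1\}=x$. Then

$$xv(x)=\sum_j\min\{s_j,v(x)\}\le l\,v(x)+T(l)$$

for integers $l\in[0,k]$, and hence for real $l\in[0,k]$ by interpolation. Taking $l=x/2$ gives $xv(x)\le2T(x/2)$.

Since $-\mathrm dx=\sum_{j:s_j<v}s_jv^{-2}\,\mathrm dv$,

$$\int_0^k\log v(x)\,\mathrm dx=\sum_j\int_{s_j}^\infty\frac{s_j\log v}{v^2}\,\mathrm dv=k+\sum_j\log s_j.$$

Adding $\int_0^k\log x\,\mathrm dx=k\log k-k$ gives $\int_0^k\log\{xv(x)\}\,\mathrm dx=\sum_j\log(ks_j)$. ∎

**Lemma 3.** The function $r$ in (4) is non-increasing and takes values in $[\omega_J,\omega_1]$. Let $\Phi(\rho)=\int_0^\rho\log r$, and let $M_k$ be the average of $\det\Omega_S$ over sets of size $k$. Then

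$$J\Phi(k/J)\le\log M_k\le J\Phi(k/J)+\log(J+1),\qquad k=1,\ldots,J.$$

*Proof.* Put $D_j=\rho\omega_j+(1-\rho)r$. Equation (4) is equivalent to $\sum_j(\omega_j-r)/D_j=0$. This sum is strictly decreasing in $r$ and non-increasing in $\rho$, which proves the first assertion. The implicit function theorem shows that $r$ is smooth.

Consider $J^{-1}\sum_j\log D_j-(1-\rho)\log r$. At $r=r(\rho)$, its partial derivative in $r$ vanishes and its partial derivative in $\rho$ is $\log r$. It tends to 0 as $\rho\to0$. Hence

$$J\Phi(\rho)=\sum_j\log D_j-J(1-\rho)\log r(\rho). \tag{5}$$

Letting $\rho\to1$ settles the case $k=J$.

For $k<J$, take $\rho=k/J$. Let $N$ be a sum of independent Bernoulli variables with success probabilities $\rho\omega_j/D_j$, so that $E(N)=k$. Let $B$ be binomial with parameters $J$ and $\rho$. The $k$th elementary symmetric function of the eigenvalues is $\binom JkM_k$, so (5) gives

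$$P(N=k)=M_k\exp\{-J\Phi(\rho)\}\,P(B=k).$$

Theorem 5 of Hoeffding (1956) states that $P(b\le N\le c)\ge P(b\le B\le c)$ for integers $b\le E(N)\le c$. Taking $b=c=k$ gives the lower bound. The upper bound holds because $k$ is the mode of $B$, so that $P(B=k)\ge1/(J+1)$. ∎

### A.1. Proof of theorem 1

(a) Write $\Delta_k=\tilde m_k-m$. Rescale each bin to unit length. By Chebyshev's inequality and a union bound, with probability tending to 1 the $2\times2$ design matrices of all bins have eigenvalues of exact order $n_0n^{-1/4}$.

On this event, condition on the pilot covariates of unit $k$ alone. Since $E(\varepsilon_{ik}\mid x_{ik})=0$, the error $\Delta_k(x)$ has mean $O(n^{-1/2})$ and variance $O(n^{1/4}/n_0)$, uniformly in $x$. Its restrictions to different bins are independent. It follows that $\hat\Sigma\to\Sigma$ in probability and that

$$\int\Delta_k^2=o_p(1),\qquad\int\Delta_kg_n=O_p(n_0^{-1/2}) \tag{6}$$

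for any uniformly bounded deterministic functions $g_n$.

Put $u_{ij}=(x_{ij}-x_0)/h$ and $\mathbf k_{ij}=(1,u_{ij})^{\rm T}K(u_{ij})$. Sums over $i$ now refer to the remaining clusters and may be split according to the finitely many orders. The normal matrix of the local linear fit, divided by $nh$, converges in probability to $\mathcal I(Q)\operatorname{diag}(1,\int u^2K)$. The responses have three parts:

$$y_{ij}^*=m(x_{ij})+\Big(\varepsilon_{ij}-\sum_{k\succ j}\hat\phi_{jk}\varepsilon_{ik}\Big)+\sum_{k\succ j}\hat\phi_{jk}\Delta_k(x_{ik}).$$

The fit reproduces the tangent line to $m$ at $x_0$, and the remainder is uniformly $O(h^2)$ in the kernel window. The first part therefore contributes $m_h+o_p(h^2)$ to $\hat m(x_0)$.

For the second part, let $k\succeq j$. By (3), $(nh)^{-1/2}\sum_i\mathbf k_{ij}\varepsilon_{ik}$ has mean 0 and bounded variance. We may thus replace $\hat\phi_{jk}$ and $\hat d_j$ by their limits. The resulting sum

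$$(nh)^{-1/2}\sum_{i,j}d_j^{-2}K(u_{ij})e_{ij}$$

has variance tending to $\nu_0\mathcal I(Q)$ by condition 4, because cross-terms between different units are $O(h)$. Its fourth-moment Lyapunov ratio is $O\{(nh)^{-1}\}$, so it is asymptotically normal.

For the third part, condition on the pilot sample. The sum $(nh)^{-1/2}\sum_i\mathbf k_{ij}\Delta_k(x_{ik})$, $k\ne j$, has variance $O(\int\Delta_k^2)=o_p(1)$. By (6) and the bounded design density, its mean is $O_p\{(nh/n_0)^{1/2}\}=o_p(1)$. This proves (a).

(b) Fix a non-zero smooth function $\varphi$ with compact support, and put $\varphi_j=\varphi\{(x_j-x_0)/h\}$. For a given order, let $\mathbf b_k=(b_{kj})_j$ minimize $\mathbf b^{\rm T}\Sigma^{-1}\mathbf b$ subject to $b_{kk}=1$ and $b_{kj}=0$ for $j\succ k$. The minimum is the pivot $d_k^{-2}$. Define

$$\mu_j(\mathbf x)=\varphi_j+\sum_{k\succ j}b_{kj}\{\varphi_k-E(\varphi_k\mid x_l,\ l\preceq j)\}.$$

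Given the covariates and the order, let $\mathbf y_i\sim N\{\theta\mu(\mathbf x_i),\Sigma\}$ with $\theta=t/\sqrt{nh}$.

Restriction (3) holds with $m(x)=\theta\varphi\{(x-x_0)/h\}$. Also $m''=O(|t|)$, and the conditional second moments of the errors differ from $\Sigma$ by $O(t^2n^{-4/5})$. For $t$ in any bounded set, these laws therefore belong to $\mathcal P_n(L)$ once $L$ and $n$ are large.

The conditional expectations in $\mu_j$ are uniformly $O(h)$, so $\mu=\sum_k\mathbf b_k\varphi_k+O(h)$. Since $E|\varphi_j\varphi_k|=O(h^2)$ for $j\ne k$,

$$V_n=\frac1{nh}\sum_i\mu(\mathbf x_i)^{\rm T}\Sigma^{-1}\mu(\mathbf x_i)\ \to\ V=\mathcal I(Q)\int\varphi^2 \tag{7}$$

in probability. The log-likelihood ratio against $t=0$ is $tZ_n-t^2V_n/2$, where under $t=0$ the variable $Z_n$ is conditionally $N(0,V_n)$. The submodel is thus locally asymptotically normal, and $\sqrt{nh}\,m_h=t\int K\varphi$.

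The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, theorem 3.11.5) bounds the risk for any bowl-shaped loss from below by that of a centred normal variable with variance $(\int K\varphi)^2/V$. Let $\varphi$ approach $K$ in $L^2$. ∎

### A.2. Proof of theorem 2

(a) Suppose that $\Omega=R+N$, where $R$ and $N$ are Hermitian and non-negative definite and $N$ has rank at most $l$. Weyl's inequality gives $\lambda_{k+l}(\Omega_S)\le\lambda_k(R_S)$. Hence

$$\sum_{k>l}\lambda_k(\Omega_S)\le\operatorname{tr}R_S\le|S|\max_jR_{jj}. \tag{8}$$

Take for $R$ the Schur complement after $l$ greedy steps, padded with zeros. Its largest diagonal entry is the next greedy pivot, which is therefore at least $w_l$. Thus $\mathcal I(\alpha^{\rm g})\ge W$.

For the upper bound, let $w(\cdot)$ interpolate $w_0\ge\cdots\ge w_J=0$ linearly, and put $b_l=\int_{l-1}^l2w(x/2)\,\mathrm dx$. For a set $S$ of size $k$, apply lemma 2 with $s_j=\lambda_j(\Omega_S)/k$. Then $T\le w$, and Jensen's inequality gives

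$$\log\det\Omega_S\le\int_0^k\log\{2w(x/2)\}\,\mathrm dx\le\sum_{l\le k}\log b_l.$$

By lemma 1 with $\Delta=0$, every order satisfies

$$\mathcal I(\alpha)\le\sum_lb_l=4\int_0^{J/2}w(x)\,\mathrm dx\le4W.$$

(b) Let $\mathcal C$ be the convex hull of the finitely many vectors $(d_j^{-2}(\alpha))_j$ for which $\alpha$ is greedy for some $F$. Put $q=(E_Qd_j^{-2})_j$. Suppose that no point of $\mathcal C$ dominates $q/4$. Separation then gives a vector $f\ge0$ with $\max_{c\in\mathcal C}f^{\rm T}c<f^{\rm T}q/4$. After a small perturbation we may assume that $f>0$. This contradicts part (a) with $F=\operatorname{diag}(f)$. ∎

### A.3. Proof of theorem 3

We may take $F$ to be the identity.

(a) Among optimal orders, choose one with lexicographically largest pivot sequence. Suppose that $p_k<p_{k+1}$. After $k-1$ eliminations, let the two units concerned have diagonal entries $a$ and $b$ and off-diagonal entry $c$. Then $a<b-c^2/a\le b$. Exchanging the units changes their total from $a+b-c^2/a$ to $a+b-c^2/b$, which is no smaller. It leaves the other pivots unchanged and increases $p_k$, a contradiction.

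(b) We use the matrix of Kahan (1966). Let $c,s>0$ with $c^2+s^2<1$. Put $\Sigma=U^{\rm T}U$, where $U$ is upper triangular with $U_{kk}=s^{k-1}$ and $U_{kj}=-cs^{k-1}$ for $j>k$.

After regression on units $1,\ldots,k-1$, unit $j\ge k$ has residual variance

$$s^{2(k-1)}\Big\{c^2\sum_{l=0}^{j-k-1}s^{2l}+s^{2(j-k)}\Big\}.$$

This has its unique maximum at $j=k$. Pivoting on $\Sigma$ therefore gives the innovation variances $s^{2(k-1)}$ and information at most $s^{-2(J-1)}/(1-s^2)$.

On the other hand, $(U^{-1})_{1J}=c(1+c)^{J-2}s^{-(J-1)}$, and $\mathcal I^*\ge\sigma^{11}\ge(U^{-1})_{1J}^2$. The ratio of the two informations is thus at least $c^2(1+c)^{2(J-2)}(1-s^2)$. This tends to $4^{J-2}$ as $c\to1$.

(c) We reduce from maximum cut in cubic graphs, which is NP-hard to approximate within some fixed relative error (Alimonti and Kann, 2000). Let $A$ be the adjacency matrix of such a graph on $J$ vertices, and let $c^*\ge3J/4$ be its maximum cut. Take $\Omega=I+\eta A$ for a small fixed rational $\eta>0$. Its condition number is at most $(1+3\eta)/(1-3\eta)\le\kappa$.

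A vertex with $g_j$ earlier neighbours has pivot $1-\eta^2g_j+O(\eta^3)$, with a universal implied constant. Use

$$p=1+\log p+\tfrac12(p-1)^2+O(|p-1|^3),$$

and note that the logarithms of the pivots sum to $\log\det\Omega$. Also $\sum_jg_j=3J/2$, and $g^2=3g-2+2\cdot1\{g=0\text{ or }3\}$ for $g\in\{0,1,2,3\}$. Consequently

$$\mathcal I(\alpha)=C_A+\eta^4N(\alpha)+O(\eta^5J), \tag{9}$$

where $C_A$ does not depend on $\alpha$ and $N(\alpha)$ counts the vertices with $g_j\in\{0,3\}$.

We relate $N$ to cuts by an argument of Choi *et al.* (1989). Take a maximum cut and remove an end point of each uncut edge. List what remains of one side first, the removed vertices next, and what remains of the other side last. This order has $N\ge c^*-J/2$.

Conversely, for any order, the vertices with $g_j=0$ form an independent set, as do those with $g_j=3$. Put these two sets on opposite sides. Add each other vertex in turn to a side on which it has at most one neighbour. The resulting cut has size at least $N(\alpha)+J/2$.

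Now take $\delta=\eta^5$. Since $\mathcal I^*\le J$, equation (9) turns any order with $\mathcal I(\alpha)\ge(1-\delta)\mathcal I^*$ into a cut of size at least $c^*-O(\eta J)$. For sufficiently small $\eta$, finding such a cut is NP-hard. ∎

### A.4. Proof of theorem 4

(a) Let $P_k$ be the distribution on sets of size $k$ with $P_k(S)\propto\det\Omega_S$. It is obtained by conditioning the determinantal measure with kernel $\Omega(I+\Omega)^{-1}$ on $|S|=k$.

We use two results of Borcea *et al.* (2009, proposition 3.5 and theorem 4.19). A determinantal measure whose kernel is a positive contraction is strongly Rayleigh. For a strongly Rayleigh measure, the conditional law given $|S|=k$ stochastically dominates that given $|S|=k-1$, provided that both events have positive probability.

By Strassen's theorem, consecutive $P_k$ can therefore be coupled by inclusion. Joining these couplings gives a random chain $S_1\subset\cdots\subset S_J$ with $S_k\sim P_k$, and hence a random order.

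The entropy $H(P_k)$ is at most $\log\binom Jk$, so

$$E\log\det\Omega_{S_k}=\log\Big\{\binom JkM_k\Big\}-H(P_k)\ge\log M_k.$$

Define $r(1)$ by continuity. By Jensen's inequality and lemma 3, the pivots of the random order satisfy

$$\sum_{l\le k}\log E(p_l)\ge E\log\det\Omega_{S_k}\ge J\Phi(k/J)\ge\sum_{l\le k}\log r(l/J).$$

Lemma 1(a) now gives $\mathcal I^*\ge\sum_lE(p_l)\ge\sum_{l=1}^Jr(l/J)$.

Apply this inequality to the block diagonal matrix with $q$ copies of $\Omega$. That matrix has the same function $r$, and its optimal information is $q\mathcal I^*(\Omega)$. Hence

$$\mathcal I^*(\Omega)\ge\frac1q\sum_{l=1}^{qJ}r\Big(\frac l{qJ}\Big).$$

Let $q\to\infty$.

(b) The claim is trivial for $J\le2$. Otherwise put $\kappa=\omega_1/\omega_J$, let $O$ be uniform on $SO(J)$, and write $G=O\Omega O^{\rm T}$ and $\psi_S(O)=\log\det G_S$.

For skew symmetric $X$, the derivative of $\psi_S(\mathrm e^{tX}O)$ at $t=0$ is $\operatorname{tr}\{G_S^{-1}(XG-GX)_S\}$. Its modulus is at most $2\kappa\sqrt J\,\|X\|_{\rm F}$. Geodesic distance on $SO(J)$ is at most twice Frobenius distance, so $\psi_S$ is $4\kappa\sqrt J$-Lipschitz.

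An $L$-Lipschitz function on $SO(J)$ exceeds its mean by $t$ with probability at most $\exp(-cJt^2/L^2)$, where $c>0$ is universal (Meckes, 2019, theorem 5.17). By symmetry, $E(\det G_S)=M_{|S|}$, so $E(\psi_S)\le\log M_{|S|}$. A union bound over the $2^J$ sets, together with lemma 3, gives an $O$ for which

$$\log\det G_S\le J\Phi(|S|/J)+C\kappa\sqrt J\qquad\text{for all }S.$$

Put $b_l=J\int_{(l-1)/J}^{l/J}r$. Jensen's inequality gives $J\Phi(k/J)\le\sum_{l\le k}\log b_l$. Every pivot of $G$ is at most $\omega_1$, so lemma 1 with $\Delta=C\kappa\sqrt J$ proves (b).

(c) Rescale so that the eigenvalues lie in $[1,\kappa]$, and let $a$ be their mean. The cases $a=1$ and $a=\kappa$ are trivial. Otherwise put $\delta=(a-1)/(\kappa-1)$ and $B=\kappa+1-a$.

The summand in (4) is concave in $\omega_j$ and decreasing in $r$. The root therefore cannot increase if we replace the spectral distribution by the distribution with mass $\delta$ at $\kappa$ and mass $1-\delta$ at 1. For this distribution, (4) can be solved for $\rho$:

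$$\rho=1+\frac\delta{r-1}-\frac{(1-\delta)\kappa}{\kappa-r},\qquad\frac\kappa B<r<a.$$

Consequently

$$\int_0^1r\,\mathrm d\rho=\frac\kappa B+\int_{\kappa/B}^a\rho\,\mathrm dr=a+\delta\log B+(1-\delta)\kappa\log(B/\kappa)=\Lambda(a).$$

Since $\mathcal I_{\rm W}=Ja$, part (a) gives $\mathcal I^*/\mathcal I_{\rm W}\ge\Lambda(a)/a$. For rational $\delta$, apply part (b) to this two-point spectrum and let $J\to\infty$. The bound is approached, so by continuity the infimum is $\mathcal E(\kappa)$.

Finally, $\Lambda(1)=1$, $\Lambda'(1)=\log(\kappa)/(\kappa-1)\ge1/\kappa$ and $\Lambda''(a)=1/(\kappa+1-a)\ge1/\kappa$. These give

$$\Lambda(a)\ge1+\frac{a^2-1}{2\kappa}\ge a\,\frac{\sqrt{2\kappa-1}}\kappa.$$

They also give $\Lambda(\sqrt{2\kappa})\to2$ as $\kappa\to\infty$. Hence $\mathcal E(\kappa)\sim\sqrt{2/\kappa}$. ∎

### A.5. Proof of theorem 5

Let $R$ have its eigenvalues in $[1,\kappa]$, and put $V(a)=1+(a^2-1)/(2\kappa)$. We show by induction on the size of $R$ that, under random pivoting, the pivot $p$ of unit $j$ satisfies $E(p)\ge V(a)$, where $a=R_{jj}$. For size 1 this is the inequality $a\ge V(a)$, which holds on $[1,\kappa]$.

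A Schur complement of $R$ also has its eigenvalues in $[1,\kappa]$, because its inverse is a principal submatrix of $R^{-1}$. Condition on the first unit chosen. The induction hypothesis and the convexity of $V$ give

$$\begin{aligned}\operatorname{tr}(R)\{E(p)-V(a)\}&\ge a\{a-V(a)\}+\sum_{k\ne j}R_{kk}\{V(a-R_{kj}^2/R_{kk})-V(a)\}\\&\ge a\{a-V(a)\}-\frac a\kappa\sum_{k\ne j}R_{kj}^2.\end{aligned}$$

The matrix $(R-I)(\kappa I-R)$ is non-negative definite. Its $j$th diagonal entry shows that $\sum_{k\ne j}R_{kj}^2\le(a-1)(\kappa-a)$. The last display is therefore at least

$$a(a-1)\Big(1-\frac{a+1}{2\kappa}-\frac{\kappa-a}\kappa\Big)=\frac{a(a-1)^2}{2\kappa}\ge0.$$

This completes the induction. Since

$$V(a)=\frac{2\kappa-1+a^2}{2\kappa}\ge a\,\frac{\sqrt{2\kappa-1}}\kappa,$$

the theorem follows on taking $R$ to be a suitable multiple of $\Sigma^{-1}$. ∎
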